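# Complexity Penalised Least Squares: Fast Computation of the Solution Path for Arbitrary Signals in Noise

Claude

*Autonomous unpublished manuscript*

Keywords and Phrases: Potts model, change points, solution path, smoothed analysis, dynamic programming, segmentation

Mathematical Subject Classification: 62G08, 68W40, 90C31, 90C39

**Abstract**

We compute piecewise constant, jump penalised least squares estimates exactly, for whole ranges of the penalty $\gamma$. The shooting algorithm of Friedrich, Kempe, Liebscher and Winkler needs cubic time for this on noisy data of length $n$. Suppose that the data are an arbitrary signal plus independent noise of unit scale, which is Gaussian, or has a Lipschitz log-density and some finite moment. Then, with high probability and up to logarithmic factors, our algorithm finds all estimates with $\gamma\le\Gamma$, $\Gamma\ge1$, in time $n\Gamma^{17/6}$. If moreover the noise has exponential tails, the estimates for all $\gamma\ge0$ are found in time $n^{27/16}$ for every bounded signal, and in time $n$ for every signal of bounded variation.

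## 1 Introduction

The subject of this paper is the minimisation of the Potts functional

$$x\longmapsto \gamma\,|\{i:x_i\ne x_{i+1}\}|+\sum_{i=1}^n(y_i-x_i)^2,\qquad x\in\mathbb R^n, \tag{1}$$

for given data $y$ and many penalties $\gamma$ at once. The $\gamma$-axis splits into $m(y)\le n$ intervals, each with a common minimiser. These intervals and minimisers form the *solution path*.

F. Friedrich et al. (2008) minimise (1) in time $O(n^2)$ for one penalty. Their shooting algorithm then yields the path in time $O(n^2m(y))$, see their Theorems 2 and 3 and Corollary 2. The same search over the parameter appears in M. Eisner and D. Severance (1976), and in the CROPS algorithm of K. Haynes et al. (2017).

Most later work accelerates the solver for one penalty. R. Killick et al. (2012) obtain linear expected time in a model with frequent random changes. Functional pruning is due to N. Johnson (2013), G. Rigaill (2015) and R. Maidstone et al. (2017), and further pruning rules to V. Runge et al. (2025) and G. Romano et al. (2026). For the path, this line of work meets a barrier. On a bounded signal with noise, $m(y)$ is of order $n$ (Proposition 1). Hence one pass over the data per interval already costs quadratic time, whatever the solver.

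We pass this barrier without a model for the signal. Let $y=f+\xi$, where $f\in\mathbb R^n$ is arbitrary and the noise $\xi$ satisfies Hypothesis 1 below. Gaussian, Laplace and Cauchy noise are examples. The symbol $\tilde O$ hides a fixed power of $\ln n$. With high probability, the running times are as follows.

| Penalties | Signal | Further condition on the noise | Time |
|---|---|---|---|
| $0\le\gamma\le\Gamma$, $\Gamma\ge1$ | arbitrary | none | $\tilde O(n\Gamma^{17/6})$ |
| all $\gamma\ge0$ | bounded | exponential tails | $\tilde O(n^{27/16})$ |
| all $\gamma\ge0$ | total variation $V$ | exponential tails | $\tilde O(n(1+V^2))$ |

By the first line, all penalties up to any fixed power of $\ln n$ are treated together in nearly linear time, for every signal. This range contains the penalties of Akaike and Schwarz. In the first two lines the signal may change at every time point. The algorithms are deterministic and exact on every input; noise enters only their running time. Unlike F. Friedrich et al. (2008), we treat only constant pieces and squared deviations.

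Several ideas are borrowed. Analysing random perturbations of arbitrary inputs is the smoothed analysis of D. Spielman and S.-H. Teng (2004). Our counting problems are relatives of those in R. Beier and B. Vöcking (2004) and V. Damerow et al. (2012). Parametric problems are solved by merging along small separators in D. Fernández-Baca and G. Slutzki (1994). That optimal jumps lie on convex hulls of the cumulative sums is used by G. Romano et al. (2023, 2026). The cube root in Lemma 4 is familiar from isotonic regression, cf. M. Meyer and M. Woodroofe (2000). The main new step is Proposition 2: whatever the signal, the locally and nearly optimal segmentations of a block have few first and last jumps.

The paper is organised as follows. Section 2 fixes notation and the noise model. Section 3 describes the algorithm, and Section 4 bounds its running time. Section 5 deals with large penalties and completes the path.

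## 2 Formulation of the Problem

For integers $0\le s\le t\le n$ we distinguish the interval $(s,t]=\{s+1,\dots,t\}$ of *time points* from the interval $[s,t]=\{s,\dots,t\}$ of *sites*. A jump at site $j$ separates the time points $j$ and $j+1$. Let $\bar y_I$ be the mean of the data on $I$, and put

$$d_I=\sum_{i\in I}(y_i-\bar y_I)^2,\quad S_j=\sum_{i\le j}y_i,\quad M=[\min y,\max y],\quad D=\max\{1,\ \max y-\min y\}.$$

We may assume that $y$ is not constant and that $n$ is large. Arithmetic operations, square roots and comparisons of reals have unit cost. After a linear tabulation, each $\bar y_I$ and $d_I$ is available in constant time.

A jump set $J\subset[1,n-1]$ cuts $(0,n]$ into intervals $I$, and minimising (1) amounts to minimising

$$H_\gamma(J)=\gamma|J|+\sum_I d_I .$$

The function $\Phi(\gamma)=\min_JH_\gamma(J)$ is concave and has $m(y)$ affine pieces. To *compute the path* on a range of penalties means to list the pieces of $\Phi$ there, each with a pointer from which an optimal $J$ can be read in time $O(1+|J|)$. Pointers are needed because the jump sets together may have quadratic size.

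We use shooting in the following form. Given a solver for single penalties, it computes the path on a range with $O(1+k)$ calls, where $k$ bounds the number of jumps of minimisers in that range. Indeed, each call finds a new slope or confirms a breakpoint. If jumps are confined to $N$ given sites, the Bellman recursion as solver gives total time $O(N^3)$.

We always run the algorithm of F. Friedrich et al. (2008) alongside ours, in alternating steps. Thus the time never exceeds $O(n^2m(y))$, and bounds above $n^3$ need no proof.

**Hypothesis 1** *The data are $y_i=f_i+\xi_i$ with an arbitrary $f\in\mathbb R^n$. The $\xi_i$ are independent with common density $e^{-U}$. Either they are standard normal, or $U:\mathbb R\to\mathbb R$ is $1$-Lipschitz and $\mathbb E|\xi_1|^p<\infty$ for some $p>0$.*

Noise of scale $\sigma$ is reduced to this case by dividing $y$ by $\sigma$ and $\gamma$ by $\sigma^2$. *With high probability* means with probability $1-O(n^{-3})$. Constants may depend on the law of the noise, but not on $f$ unless we say so. By Markov's inequality,

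$$\max_i|\xi_i|\le n^{O(1)}\quad\text{with high probability.} \tag{2}$$

**Proposition 1** *Assume Hypothesis 1 and $|f_i|\le A$ for all $i$. Fix $0\le\gamma_1<\gamma_2$. There is $c>0$, depending on $A,\gamma_1,\gamma_2$, such that with high probability $\Phi$ has at least $cn$ breakpoints in $(\gamma_1,\gamma_2)$.*

*Proof.* Split the data into disjoint consecutive quadruples $(u_1,u_2,u_3,u_4)$. Call a quadruple good if $|u_1-u_2|$ and $|u_3-u_4|$ exceed $2\sqrt{2\gamma_2}$ and $g=(u_2-u_3)^2/2$ lies in $(\gamma_1,\gamma_2)$. The density is positive and continuous, so the quadruples are good independently with probabilities bounded from below. With high probability at least $cn$ are good.

In a minimiser, each observation is within $\sqrt{2\gamma}$ of its fitted value, since two jumps suffice to isolate it. For $\gamma\le\gamma_2$, every minimiser therefore jumps on both sides of the middle pair of a good quadruple. On $[0,\gamma_2]$, the function $\Phi$ is then the sum of $\min\{\gamma,g\}$ and a concave function, and so it has a breakpoint at $g$. These values $g$ are almost surely distinct. □

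Two notions will be used throughout. An interval of time points is *$G$-flat around $\nu$* if all its nonempty subintervals $I$ satisfy

$$\sqrt{|I|}\;|\bar y_I-\nu|\le2\sqrt G. \tag{3}$$

It is *$G$-flat* if this holds for some $\nu$. A site $j$ is a *corner* of $[s,t]$ if, for some slope $\varphi$, it maximises or minimises $S_i-\varphi i$ over $i\in[s,t]$. It is then a corner of each subinterval which contains it.

For a power of two $\ell$, the *$\ell$-cell* of $j$ is $[c\ell,(c+1)\ell]$ with $c=\lfloor j/\ell\rfloor$. Convex hull scans tabulate the corners of all cells in $[0,n]$ in time $O(n\ln n)$.

## 3 A Merging Algorithm

We divide the penalties into *levels* $G=1,4,16,\dots$, with ranges $\Lambda_1=[0,1]$ and $\Lambda_G=[G/4,G]$ for $G>1$. Fix a level and set

$$\lambda=\frac1{\lceil\log_2n\rceil},\qquad \eta=\frac{\lambda\sqrt G}{32},\qquad \varepsilon=\frac{\lambda}{1280}.$$

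Nothing in this section is random.

A *block* is an interval $B=[s,t]$ of sites. A *pattern* in $B$ is a nonempty subset $P=\{j_1<\dots<j_k\}$. With $j_0=s$ and $j_{k+1}=t$, its *pieces* are the intervals $(j_r,j_{r+1}]$, $0\le r\le k$. The two outer pieces may be empty. Their *values* are prescribed numbers $\mu$ on the left and $\mu'$ on the right. The value of an inner piece is its mean. The cost of $P$ at $z=(\gamma,\mu,\mu')$ is

$$E^B_P(z)=\gamma k+\sum_{i\in(s,j_1]}(y_i-\mu)^2+\sum_{r=1}^{k-1}d_{(j_r,j_{r+1}]}+\sum_{i\in(j_k,t]}(y_i-\mu')^2 .$$

We call $P$ *$\theta$-optimal* at $z$ if its cost exceeds the minimum over all patterns in $B$ by at most $\theta$, and *optimal* if this holds with $\theta=0$.

If both pieces next to a jump are nonempty, its *scale* is the largest power of two $\ell$ which exceeds neither of their lengths. A pattern is *regular* if each of $j_1$ and $j_k$ is either an end of $B$ or a corner of its $\ell$-cell, where $\ell$ is its scale.

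**Lemma 1** *Let $\gamma\in\Lambda_G$ and $\theta\le G/8$, and let $P$ be $\theta$-optimal at $(\gamma,\mu,\mu')$.*

*(i) Each piece is $G$-flat around its value.*

*(ii) If $k\ge2$, the length $a$ and the mean $\nu$ of $(j_{k-1},j_k]$ satisfy $a(\nu-\mu')^2\ge\gamma-\theta$.*

*(iii) If $\theta=0$, $\gamma>0$ and $\mu\ne\mu'$, then $j_k$ is a corner of $[j_{k-1},t]$, and $P$ is regular.*

*The same statements hold at the left end.*

*Proof.* Let $I$ lie in a piece with value $\nu$. Jumps at both ends of $I$ cost at most $2\gamma$ and save at least $|I|(\bar y_I-\nu)^2$. This saving is therefore at most $2\gamma+\theta\le4G$, which is (i). Deleting $j_k$ changes the cost by $a(\nu-\mu')^2-\gamma$, which gives (ii).

In (iii), let $\nu$ be the value to the left of $j_k$. It differs from $\mu'$, by (ii) if $k\ge2$ and by assumption if $k=1$. Move $j_k$ to $i\in[j_{k-1},t]$ and keep all values. Up to a constant, the resulting cost is

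$$-2(\nu-\mu')\Big(S_i-i\,\frac{\nu+\mu'}2\Big).$$

It bounds the cost of the moved pattern from above, with equality at $i=j_k$. Hence it is minimal at $j_k$, and $j_k$ is a corner of $[j_{k-1},t]$. This interval contains the cell in the definition of regularity. The left end is symmetric. □

Next we discretise the boundary values. For each $L=1,4,16,\dots$ with $L\le t-s$, mark the points

$$\bar y_{(t-L,t]}+i\varepsilon/\sqrt L,\qquad i\in\mathbb Z,\quad |i|\le2\sqrt G/\varepsilon+1 .$$

Together they cut $M$ into $\tilde O(\sqrt G)$ closed intervals of positive length, the *right boxes* of $B$. *Left boxes* are defined in the same way from the means $\bar y_{(s,s+L]}$.

**Lemma 2** *Let $P$ be as in Lemma 1, and let $z^\circ=(\gamma,\mu^\circ,\mu'^\circ)$. Suppose that, at each end, the two boundary values lie in a common box or differ by at most $\varepsilon/n$. Then $P$ is $(\theta+\eta)$-optimal at $z^\circ$.*

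*Proof.* Put $z=(\gamma,\mu,\mu')$ and let $Q$ be optimal at $z^\circ$. Let $I$ be a nonempty outer piece of $P$ or $Q$, and let $\Delta$ be the distance between the two boundary values at that end.

We claim that $\sqrt{|I|}\,\Delta\le2\varepsilon$. This is clear if $\Delta\le\varepsilon/n$. Otherwise take the power of four $L$ with $L\le|I|<4L$. By Lemma 1(i), the value of $I$ is within $2\sqrt{G/L}$ of the mean of the outermost $L$ observations. Every box containing it thus has length at most $\varepsilon/\sqrt L$, which proves the claim.

By (3), exchanging the boundary values changes the cost of $I$ by at most $2\varepsilon(4\sqrt G+2\varepsilon)\le10\varepsilon\sqrt G=\eta/4$. Consequently

$$E^B_P(z^\circ)\le E^B_P(z)+\eta/2\le E^B_Q(z)+\theta+\eta/2\le E^B_Q(z^\circ)+\theta+\eta .\qquad\square$$

Starting from $[1,n-1]$, we halve blocks $B=[s,t]$ into $B_1=[s,u]$ and $B_2=[u+1,t]$. We stop at *leaves*, which are the blocks with $s=t$ or $(t-s)D^2<\min\Lambda_G$.

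For each block, left box $\beta$ and right box $\beta'$, we build a list $\mathcal L(B,\beta,\beta')$. An entry is a pattern $P$ together with a closed interval $R(P)\subset\Lambda_G$, its *range*. Each left box of $B$ lies in a left box of $B_1$, and each right box of $B$ lies in a right box of $B_2$. A subinterval of a box, used as an argument of $\mathcal L$, stands for that box.

**Procedure** `BuildLists`$(B)$

If $B$ is not a leaf, call the procedure for $B_1$ and $B_2$. Then do the following for each pair of boxes $\beta,\beta'$, whose left endpoints we denote by $\mu^\circ,\mu'^\circ$.

1. If $B$ is a leaf, the *candidates* are the patterns with one jump. Otherwise let $\kappa$ run through the common refinement of the right boxes of $B_1$ and the left boxes of $B_2$. The candidates are all $P_1\in\mathcal L(B_1,\beta,\kappa)$, all $P_2\in\mathcal L(B_2,\kappa,\beta')$, and the unions $P_1\cup P_2$ for the same $\kappa$ with $R(P_1)\cap R(P_2)\neq\emptyset$.
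2. Delete the irregular candidates. Among the remaining ones with the same $(j_1,j_k,k)$, keep one of least cost.
3. Form the lines $e_P(\gamma)=E^B_P(\gamma,\mu^\circ,\mu'^\circ)$ and their minimum $e(\gamma)$.
4. Let $R(P)$ consist of those $\gamma\in\Lambda_G$ for which $e_P(\gamma)\le e(\gamma)+\eta$, and $e_P(\gamma)\le e_Q(\gamma)$ for all candidates $Q$ with the same first and last jump as $P$. Store $P$ if $R(P)$ has positive length.

A union is represented by two pointers. With it we store its size, its first two and last two jumps, and the cost of its inner pieces. Each candidate is then formed, tested and evaluated in constant time. The set $R(P)$ is an interval because $e$ is concave. For $N$ candidates, Steps 2–4 take time $O(N\ln(N+1))$ by sorting, envelopes of lines and binary search.

**Algorithm 1** Call `BuildLists`$([1,n-1])$. Return the lower envelope on $\Lambda_G$ of the lines $\gamma\mapsto H_\gamma(J)$, where $J$ is empty or occurs in a list of $[1,n-1]$.

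**Theorem 1** *For every $y$, Algorithm 1 computes the path on $\Lambda_G$. Each list has the following properties.*

*(a) For each $z=(\gamma,\mu,\mu')\in\Lambda_G\times\beta\times\beta'$, some entry $P$ with $\gamma\in R(P)$ is optimal at $z$.*

*(b) Each entry $P$ is regular, and is $\eta$-optimal at $(\gamma,\mu^\circ,\mu'^\circ)$ for all $\gamma\in R(P)$.*

*Proof.* We argue by induction over the blocks, and show first that Step 1 produces an optimal pattern for each $z$. In a leaf, optimal patterns have one jump by Lemma 1(ii).

Let $B$ not be a leaf, and let $P$ be optimal at $z$. If $P\subset B_1$, note that $E_Q^B(z)-E_Q^{B_1}(z)$ is the same for all patterns $Q\subset B_1$. By (a) for $B_1$ we may replace $P$ by a candidate. The case $P\subset B_2$ is the same. For nonempty $P_1\subset B_1$ and $P_2\subset B_2$ we have

$$E^B_{P_1\cup P_2}(z)=\min_{\nu\in M}\Big(E^{B_1}_{P_1}(\gamma,\mu,\nu)+(y_{u+1}-\nu)^2+E^{B_2}_{P_2}(\gamma,\nu,\mu')\Big). \tag{4}$$

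If $P$ meets both halves, fix its minimising $\nu$ and replace both parts by the entries from (a). Their ranges contain $\gamma$, so their union is an optimal candidate.

By Lemma 1(iii), an optimal candidate survives Step 2 whenever $\gamma>0$ and $\mu\ne\mu'$. Such $z$ are dense, the costs are continuous, and there are finitely many candidates. Hence one survives for every $z$. In particular, $e(\gamma)$ is the true minimum at $(\gamma,\mu^\circ,\mu'^\circ)$, which gives (b).

A surviving candidate which is optimal at $z$ satisfies the first condition of Step 4 by Lemma 2. It satisfies the second because the cost difference of patterns with equal first and last jumps does not involve $\mu,\mu'$. Ranges of length zero concern only finitely many $\gamma$. So (a) holds for all other $\gamma$, and by continuity for all $\gamma$.

Finally, for $B=[1,n-1]$ and $J\ne\emptyset$,

$$H_\gamma(J)=\min_{\mu,\mu'\in M}\Big((y_1-\mu)^2+E^B_J(\gamma,\mu,\mu')+(y_n-\mu')^2\Big).$$

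By (a), a nonempty minimiser can be replaced by an entry. □

## 4 The Effect of Noise

Hypothesis 1 is in force from now on. Our counts rest on one principle: if a small shift of the data can turn any event of a sequence into the last one that occurs, then few of the events occur.

**Lemma 3** *Let $A_1,\dots,A_N\subset\mathbb R^n$ be fixed Borel sets, and let $v_1,\dots,v_N$ be fixed vectors of Euclidean norm at most $\lambda$. Suppose that for each $x\in A_c$ the point $x+v_c$*

- *lies in $A_c$,*
- *lies in every $A_{c'}$ with $c'<c$ which contains $x$,*
- *lies in no $A_{c'}$ with $c'>c$.*

*Then the number $Z$ of sets containing $y$ satisfies $\mathbb P(Z>\lambda^{-2})\le2N\omega$, where $\omega=\exp(-1/(8\lambda^2))$.*

*Proof.* For $\|v\|\le\lambda$ put $W=\sum_iW_i$ with $W_i=U(\xi_i+v_i)-U(\xi_i)$. In the normal case, $W=\langle\xi,v\rangle+\|v\|^2/2$. In the Lipschitz case, $|W_i|\le|v_i|$ and $\mathbb Ee^{-W_i}=1$, so Hoeffding's lemma gives $\mathbb EW_i\le v_i^2/2$. In both cases $\mathbb EW\le1/2$, and the normal tail bound or Hoeffding's inequality yields $\mathbb P(W>1)\le\omega$. Since $\mathbb P(y\in A+v)=\mathbb E(1_A(y)e^{-W})$, every Borel set $A$ satisfies

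$$\mathbb P(y\in A)\le e\,\mathbb P(y\in A+v)+\omega. \tag{5}$$

Let $A_{c,q}$ consist of the points of $A_c$ which lie in at least $q-1$ earlier sets, and put

$$T_q=\sum_c\mathbb P(y\in A_{c,q})=\mathbb E(Z-q+1)_+ .$$

A point of $A_{c,q}+v_c$ lies in at least $q$ sets, of which $A_c$ is the last. These translates are therefore disjoint subsets of $\{Z\ge q\}$. By (5),

$$T_q\le e\,\mathbb P(Z\ge q)+N\omega=e\,(T_q-T_{q+1})+N\omega .$$

Thus $T_{q+1}\le(1-1/e)T_q+N\omega/e$. Since $T_1\le N$, we get $\mathbb P(Z>q)\le T_{q+1}\le N(1-1/e)^q+N\omega$. Take $q=\lambda^{-2}$. □

The number $\omega$ decays faster than every power of $n$. With high probability, the bound $Z\le\lambda^{-2}$ therefore holds simultaneously for any deterministic family of $n^{O(1)}$ such sequences with $N\le n+1$.

**Lemma 4** *With high probability, for all levels $G\le n^3$ and all $G$-flat intervals $(s,t]$, the interval $[s,t]$ has $\tilde O(G^{1/3})$ corners.*

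*Proof.* We treat maximising corners; the others are symmetric. Consider a window $[u,u']$ of at most $r$ sites. Put $\delta=\lambda/(2\sqrt r)$ and let $\vartheta\in\delta\mathbb Z$. For $j\in[u,u']$, let $A_j$ be the event that

$$S_j-S_i\ge\vartheta(j-i)\ \text{ for } u\le i<j,\qquad S_i-S_j\le(\vartheta+\delta)(i-j)\ \text{ for } j<i\le u'.$$

Let $v_j$ lower the observations in $(j,u']$ by $2\delta$. This preserves $A_j$ and all earlier events. If $A_j$ held, then afterwards $S_i-S_j\le(\vartheta-\delta)(i-j)$ for $j<i\le u'$, which excludes $A_i$. So Lemma 3 applies. We use it for all $u,u',r$ and all $\vartheta$ within $n^{O(1)}$ of some $f_i$. A window then contains at most $\lambda^{-2}$ corners with slope in a given bin $[\vartheta,\vartheta+\delta]$.

Now let $(s,t]$ be $G$-flat around $\nu$. Group the interior corners by the nearer end of $[s,t]$, and by the power of two $L$ such that their distance from it lies in $[L,2L)$. There are $O(\ln n)$ groups. A slope $\varphi_j$ of such a corner satisfies

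$$\bar y_{(j,j+L]}\le\varphi_j\le\bar y_{(j-L,j]},\qquad\text{hence}\qquad|\varphi_j-\nu|\le2\sqrt{G/L}.$$

In particular $|\varphi_j-y_j|\le4\sqrt G$, so by (2) its bin is among those considered.

Let $q=\lceil G^{1/3}\rceil$. If $L\le q$, the group has at most $q$ members. Otherwise cover it by at most $q$ disjoint windows in $[s,t]$ of at most $r=\lceil L/q\rceil$ sites. The slopes meet $O(1+\sqrt{G/L}/\delta)=O(G^{1/3}/\lambda)$ bins. Since $\varphi_j$ is nonincreasing in $j$, the number of occupied pairs of a window and a bin is at most the number of windows plus the number of bins. Each pair holds at most $\lambda^{-2}$ corners. □

We come to the central estimate.

**Proposition 2** *With high probability, the following holds with $h=\tilde O(G^{1/3})$, for all levels $G\le n^3$, all blocks in $[0,n]$ and all $\mu,\mu'\in\mathbb R$. The patterns in each of the following families have at most $h$ different first jumps and at most $h$ different last jumps.*

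*(i) For given $\gamma\in\Lambda_G$: the regular patterns which are $\eta$-optimal at $(\gamma,\mu,\mu')$.*

*(ii) For given $k$: the regular patterns with $k$ jumps which are $\eta$-optimal at $(\gamma,\mu,\mu')$ for some $\gamma\in\Lambda_G$.*

*Proof.* We count last jumps in a block $[s,t]$ with $s<t$. For first jumps the argument is read from right to left.

Let first $G=1$. Neighbouring observations in a $1$-flat interval differ by at most $4$. For disjoint pairs these events are independent, with probability at most $\sup_x\mathbb P(|\xi_1-x|\le4)<1$. So with high probability all $1$-flat intervals have length $O(\ln n)$, and Lemma 1(i) gives the assertion. Now let $G>1$.

*Step 1: reduction to a deterministic set of parameters.* If $|\mu-y_{s+1}|>2\sqrt G$, all $\eta$-optimal patterns contain $s$ by Lemma 1(i), and their costs do not involve $\mu$. The families are thus the same for all such $\mu$. We may therefore assume $|\mu-y_{s+1}|\le3\sqrt G$, and likewise $|\mu'-y_t|\le3\sqrt G$.

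Round $\mu$ and $\mu'$ to multiples of $\varepsilon/n$. In case (i), also round $\gamma$ to a grid in $\Lambda_G$ of mesh at most $\eta/n$. The first rounding loses at most $\eta$ by Lemma 2. So does the second, since numbers of jumps differ by at most $n$. The patterns to be counted are now $3\eta$-optimal, and $3\eta\le G/8$. By (2), the rounded parameters belong to a deterministic set of size $n^{O(1)}$.

Fix the block, the level and the rounded parameters. In case (i), let $\mathcal C$ be the class of all patterns. In case (ii), let it be the class of patterns with $k$ jumps, and evaluate costs at $\gamma=G$; differences within this class do not depend on $\gamma$. In both cases there is now one point $z$ at which every pattern to be counted is within $3\eta$ of the minimum over $\mathcal C$.

*Step 2: reduction to cells.* Disregard last jumps at $s$ or $t$. Sort the others by their scale $\ell$ and their $\ell$-cell. Let $j$ be the smallest one in such a group, and $u$ the right end of the cell. By regularity, all members of the group are corners of $[j,u]$. The interval $(j,u]$ lies in a last piece and is therefore $G$-flat. By Lemma 4, the group has $\tilde O(G^{1/3})$ members.

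It remains to show that $\tilde O(1)$ cells occur for each $\ell$. If the scale is determined by an outer piece, the jump is within $2\ell$ of $s$ or $t$. This accounts for $O(1)$ cells.

Otherwise $k\ge2$, and the last inner piece has length $a\in[\ell,2\ell)$. Put $w=\lceil\ell/2\rceil$, so that $2w-1\le a<4w$. With $c=\lfloor j_k/w\rfloor-1$ we have

$$j_{k-1}\le cw,\qquad (c+1)w\le j_k<(c+2)w. \tag{6}$$

By Lemma 1(ii), the mean $\nu$ of this piece satisfies $w(\nu-\mu')^2\ge G/32$. Hence, for a sign $\chi=\pm1$,

$$\chi\sqrt w\,(\nu-\mu')\ge\sqrt G/6. \tag{7}$$

Fix $\chi$ and the parity of $c$. It suffices to bound the number of indices $c$ which occur.

*Step 3: few indices occur.* Let $E_{P,\nu}(z)$ be the cost of $P$ when its last inner piece is given the value $\nu$ instead of its mean. Define

$$X_c=\inf_{P,\nu}E_{P,\nu}(z)-\sum_{i\in(s,t]}(y_i-\mu')^2,$$

where $P\in\mathcal C$ has at least two jumps and satisfies (6), and $\nu\in\mathbb R$ satisfies (7). The set of these pairs does not depend on the data. Indices for which it is empty are omitted. The variables $X_c$ have three properties.

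First, all terms with $i>j_k$ cancel. Thus $X_c$ depends only on the $y_i$ with $i<(c+2)w$.

Second, let $v_c$ add $\chi\lambda/\sqrt w$ to the observations in $(cw,(c+1)w]$. By (6), these enter only through

$$(y_i-\nu)^2-(y_i-\mu')^2=-2(\nu-\mu')y_i+\nu^2-\mu'^2 .$$

By (7), the shift lowers $X_c$ by at least $\lambda\sqrt G/3>6\eta$. By the first property it leaves $X_{c'}$ unchanged for $c'\le c-2$. Its norm is $\lambda$.

Third, let $X_*$ be the minimum of $E^B_P(z)$ over $\mathcal C$, less the same sum of squares. Then $X_c\ge X_*$ for all $c$, and $X_c\le X_*+3\eta$ for each index which occurs.

For a fixed index $c_0$, and with all indices of the chosen parity, consider the events

$$A_c=\big\{X_c\le X_{c_0}+3\eta,\ \text{ and }X_{c'}\ge X_{c_0}-3\eta\text{ for all }c_0<c'<c\big\},\qquad c>c_0 .$$

The shift $v_c$ preserves $A_c$ and all earlier events. On $A_c$ it pushes $X_c$ below $X_{c_0}-3\eta$, which excludes all later events. We apply Lemma 3 simultaneously for all $c_0$ and all choices fixed above; there are $n^{O(1)}$ of them.

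Now take for $c_0$ the first index which occurs. By the third property, $A_c$ holds for every later index which occurs. Hence at most $1+\lambda^{-2}$ indices occur. □

Part (ii) bounds the length of a list, and part (i) the overlap of its ranges. This gives the first main result.

**Theorem 2** *Under Hypothesis 1, with high probability, Algorithm 1 takes time*

$$\tilde O\big(n\,G^{11/6}\min\{G,D^2\}\big) \tag{8}$$

*at every level $G\le n^3$. In particular, for every signal $f$ and all $\Gamma\ge1$, the path on $[0,\Gamma]$ is computed in time $\tilde O(n\Gamma^{17/6})$ with high probability.*

*Proof.* A leaf $B$ has $\tilde O(G)$ pairs of boxes and costs $\tilde O(G|B|)$. The total over all leaves is within (8).

Let $B=[s,t]$ not be a leaf. Let $k_B$ be the largest size of an entry of $B$, $B_1$ or $B_2$. Clearly $k_B\le|B|$. If $G>1$, compare an entry of size $k$ with the pattern formed by the ends of its block. Theorem 1(b) gives $\gamma k\le2\gamma+(t-s)D^2+\eta$ for some $\gamma\ge G/4$. Since $(t-s)D^2\ge G/4$, we obtain at all levels

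$$k_B=O\big(|B|\min\{1,D^2/G\}\big).$$

A list has at most one entry for each $(j_1,j_k,k)$. By Proposition 2(ii), it has at most $k_Bh^2$ entries. Entries with the same first and last jump have ranges with disjoint interiors. By Proposition 2(i), each $\gamma$ therefore lies in at most $2h^2$ ranges of a list.

If two ranges intersect, one contains the left endpoint of the other. So two lists produce $O(k_Bh^4)$ unions, and a sweep over their sorted endpoints enumerates these. There are $\tilde O(G^{3/2})$ triples $(\beta,\kappa,\beta')$. The block thus costs

$$\tilde O(k_BG^{3/2}h^4)=\tilde O(k_BG^{17/6}).$$

The sizes of all blocks add up to $O(n\ln n)$, which proves (8). For $\Gamma\le n$ we sum over the levels $G\le4\Gamma$. For $\Gamma>n$ the asserted bound exceeds $n^3$. □

**Remark 1** The bound is uniform in $f$, so $f$ may be random and independent of $\xi$. Theorem 2 therefore covers outliers and dependent errors of any kind, provided that the data contain an independent additive component as in Hypothesis 1.

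## 5 Large Penalties

At high levels there are few jumps, and shooting becomes cheaper than merging. As solver we use functional pruning, cf. R. Maidstone et al. (2017), advanced by many observations at a time. Proposition 2 controls its cost.

**Lemma 5** *With high probability, for all levels $4\le G\le\min\{n^3,4nD^2\}$ and all $\gamma\in\Lambda_G$, a minimiser of $H_\gamma$ can be computed in time $\tilde O(nD^2G^{1/6})$.*

*Proof.* Consider the blocks $[0,t]$ with left boundary value $\mu=\max y+3\sqrt G$. By Lemma 1(i), optimal patterns contain the site $0$. We maintain a list of such patterns which contains an optimal one for every $\mu'\in M$. It has at most one member for each last jump, and each member is optimal for some $\mu'\in M$.

The members are regular by Lemma 1(iii). By Lemma 2, each is $\eta$-optimal at the left endpoint of a right box. By Proposition 2(i), the list has length $\tilde O(\sqrt G\,h)=\tilde O(G^{5/6})$.

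Start with the pattern $\{0\}$ at $t=0$. With $r=\lceil G/(4D^2)\rceil$, pass from $t$ to $t'=\min\{t+r,n\}$ as follows. For each corner $j>t$ of $[t,t']$, add the cheapest pattern $P\cup\{j\}$ with $P$ in the old list. Then keep the old and new patterns which form the lower envelope of the costs as functions of $\mu'\in M$.

To see that this is correct, take a pattern which is optimal in $[0,t']$ for some $\mu'\in M$. If it lies in $[0,t]$, it can be replaced by a member of the old list. Otherwise its last jump $j$ exceeds $t$. By Lemma 1(ii), its last inner piece has length at least $\gamma/D^2$, and hence at least $r$. So the previous jump is at most $t$, and $j$ is a corner of $[t,t']$ by Lemma 1(iii). Fixing the value of that piece, as in (4), we may replace the part in $[0,t]$ by a member of the old list.

The interval $(t,t']$ is $G$-flat, because $r=1$ or $rD^2\le G/2$. By Lemma 4 there are $\tilde O(G^{1/3})$ corners, so the new patterns cost $\tilde O(G^{7/6})$. Any two of the cost functions cross at most twice, so their envelope is found in nearly linear time by divide and conquer. There are $O(nD^2/G)$ steps.

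Finally, $H_\gamma(J)+\gamma$ is the minimum over $\mu'\in M$ of the cost of $J\cup\{0\}$ in $[0,n]$. A jump at $n$ cannot occur in the overall minimum, since deleting it and adjusting $\mu'$ saves $\gamma$. Hence the last list yields a minimiser. □

**Theorem 3** *Under Hypothesis 1, with high probability, the path on $[0,\infty)$ is computed in time $\tilde O\big((nD^2)^{27/16}\big)$.*

*Proof.* We may assume $D^2\le n$, since otherwise the bound exceeds $n^3$. The empty jump set costs at most $nD^2$ and is optimal for $\gamma\ge nD^2$. So only levels $G\le4nD^2$ matter.

At a level $G>1$, minimisers have at most $4nD^2/G$ jumps. Shooting with the solver of Lemma 5 costs $\tilde O((nD^2)^2G^{-5/6})$. By (8), merging costs $\tilde O(nD^2G^{11/6})$. We merge for $G\le(nD^2)^{3/8}$ and shoot otherwise. Both sums over the levels are geometric and of the stated order. □

For many signals, the large penalties are cheaper still. Let $K_G$ be the least number of $G$-flat intervals into which $(0,n]$ can be partitioned.

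**Theorem 4** *Under Hypothesis 1, with high probability and for any chosen level $G$, the path on $[0,\infty)$ is computed in time $\tilde O(nG^{17/6}+K_G^3\,G)$.*

*Proof.* We may assume $G\le n$. Theorem 2 deals with $\gamma\le4^7G$. For larger $\gamma$ we confine the jumps to $\tilde O(K_GG^{1/3})$ sites. Shooting on these sites then gives the assertion.

Call a dyadic interval of time points *quiet* if (3) holds, with a common $\nu$, for all its dyadic subintervals. Intersecting the admissible intervals for $\nu$ from the bottom up finds all quiet intervals in linear time. The maximal ones partition $(0,n]$. The dyadic parent of a maximal one is not contained in any $G$-flat interval, so there are $O(K_G\ln n)$ of them.

Every interval $I$ is a disjoint union of dyadic intervals, at most two of each length. Within a quiet interval, therefore,

$$\Big|\sum_{i\in I}(y_i-\nu)\Big|\le4\sqrt G\sum_{q\ge0,\ 2^q\le|I|}2^{q/2}\le16\sqrt{G|I|}.$$

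Thus quiet intervals are $64G$-flat.

Let $j$ be a jump of a minimiser, with $s<j<t$ for a maximal quiet interval $(s,t]$. Put $r=\min\{j-s,t-j\}$. Suppose that the shorter segment next to $j$ has length $a\le r$. By symmetry let it be $(j,j+a]$, with mean $\nu$, and let $\mu$ be the mean of the other segment.

Giving $I=(j-a,j]$ the value $\nu$ adds no jump. Hence $|\mu-\bar y_I|\le|\nu-\bar y_I|$. Giving $(j,j+a]$ the value $\mu$ removes a jump. Hence

$$\gamma\le a(\mu-\nu)^2\le4a(\nu-\bar y_I)^2\le4(32\sqrt G)^2=4^6G,$$

which is a contradiction.

So both segments are longer than $r$. As in Lemma 1(iii), $j$ is a corner of $[j-r,j+r]$. It is then a corner of its $\ell$-cell, where $\ell$ is the largest power of two not exceeding $r$. Each maximal quiet interval gives rise to $O(\ln n)$ such cells, and by Lemma 4 each has $\tilde O(G^{1/3})$ corners. These corners and the ends of the maximal quiet intervals are the required sites. □

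The remaining lines of the table in Section 1 follow.

**Corollary 1** *Assume Hypothesis 1 and $\mathbb Ee^{c|\xi_1|}<\infty$ for some $c>0$. With high probability and in expectation, the path on $[0,\infty)$ is computed*

*(i) in time $\tilde O(n^{27/16})$, if $|f_i|\le A$ for all $i$, with constants depending on $A$;*

*(ii) in time $\tilde O(n(1+V^2)+K^3)$, if $f$ is the sum of a signal of total variation $V$ and a step function with $K$ jumps of arbitrary heights.*

*Proof.* In case (i), $D=O(\ln n)$ with high probability, and Theorem 3 applies.

In case (ii), let $q=\lceil(n(1+V^2))^{1/3}\rceil$. If $q\le n$, cut $(0,n]$ into $O(q+K)$ intervals of length at most $2n/q$ on which $f$ varies by at most $V/q$. On each of them, $f$ contributes at most $\sqrt2$ to the left side of (3), when centred at one of its values. By Bernstein's inequality, with high probability the centred noise contributes $O(\ln n)$ on all intervals simultaneously. For a level $G$ of order $\ln^3n$ we thus have $K_G=O(q+K)$. If $q>n$, this bound is trivial. Now apply Theorem 4.

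The exceptional event has probability $O(n^{-3})$ and costs $O(n^3)$, which gives the bounds in expectation. □

**Remark 2** For the data in part (i), Proposition 1 shows that the original shooting algorithm takes time of order $n^3$. Any method which passes over the data once per $\gamma$-interval needs at least order $n^2$.

**Remark 3** For $\Gamma$ bounded by a power of $\ln n$, Theorem 2 is optimal up to logarithmic factors, since the data must be read. We do not know whether the exponent $27/16$ can be lowered to $1$. The constants and logarithmic factors are large, and we make no claim about speed at practical sample sizes.

## References

[1] R. Beier and B. Vöcking. Random knapsack in expected polynomial time. *J. Comput. System Sci.*, 69:306–329, 2004.

[2] V. Damerow, B. Manthey, F. Meyer auf der Heide, H. Räcke, C. Scheideler, C. Sohler, and T. Tantau. Smoothed analysis of left-to-right maxima with applications. *ACM Trans. Algorithms*, 8(3), 2012.

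[3] M. Eisner and D. Severance. Mathematical techniques for efficient record segmentation in large shared databases. *J. ACM*, 23:619–635, 1976.

[4] D. Fernández-Baca and G. Slutzki. Parametric problems on graphs of bounded tree-width. *J. Algorithms*, 16:408–430, 1994.

[5] F. Friedrich, A. Kempe, V. Liebscher, and G. Winkler. Complexity penalized M-estimation: fast computation. *J. Comput. Graph. Statist.*, 17:201–224, 2008. Statements are numbered as in the preprint of November 2005.

[6] K. Haynes, I. Eckley, and P. Fearnhead. Computationally efficient changepoint detection for a range of penalties. *J. Comput. Graph. Statist.*, 26:134–143, 2017.

[7] N. Johnson. A dynamic programming algorithm for the fused lasso and $L_0$-segmentation. *J. Comput. Graph. Statist.*, 22:246–260, 2013.

[8] R. Killick, P. Fearnhead, and I. Eckley. Optimal detection of changepoints with a linear computational cost. *J. Amer. Statist. Assoc.*, 107:1590–1598, 2012.

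[9] R. Maidstone, T. Hocking, G. Rigaill, and P. Fearnhead. On optimal multiple changepoint algorithms for large data. *Stat. Comput.*, 27:519–533, 2017.

[10] M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Ann. Statist.*, 28:1083–1104, 2000.

[11] G. Rigaill. A pruned dynamic programming algorithm to recover the best segmentations with 1 to $K_{max}$ change-points. *J. Soc. Fr. Stat.*, 156:180–205, 2015.

[12] G. Romano, I. Eckley, P. Fearnhead, and G. Rigaill. Fast online changepoint detection via functional pruning CUSUM statistics. *J. Mach. Learn. Res.*, 24, 2023.

[13] G. Romano, A. Liehrmann, P. Fearnhead, and G. Rigaill. Papillon: pruning dynamic programming for univariate changepoint detection by comparing means. arXiv:2612.34762, 2026.

[14] V. Runge et al. DUST: a duality-based pruning method for exact multiple change-point detection. arXiv:2507.02467, 2025.

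[15] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 51:385–463, 2004.
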